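# A Short Proof of the Optimal Risk Bound for SGD on Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Lei [8] proved that multi-pass stochastic gradient descent (SGD) on a shallow ReLU network of polylogarithmic width has population risk $\widetilde O(1/(n\gamma^2))$ with high probability, where $n$ is the sample size and $\gamma$ is the NTK margin. We give a short, self-contained proof. The iterates stay in one Euclidean ball for every order of sampling. On that ball, the loss is within a constant factor of the loss of a linear model, except on rare inputs. A Gaussian change of variables then gives the fast rate for the linear model. The proof needs no Rademacher complexities, covering numbers or neuron-wise estimates of the trajectory. It also removes the $(2,\infty)$ condition on the separator and permits a constant step size.

## 1 Introduction

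Shallow ReLU networks are a basic test case for the theory of gradient methods on nonconvex, nonsmooth objectives. Suppose that the neural tangent kernel (NTK) features separate the data with margin $\gamma$. Ji and Telgarsky [4] showed that polylogarithmic width then suffices for learning. Lei, Wang, Ying and Zhou [6] obtained the near-optimal risk $\widetilde O(1/(n\gamma^2))$ for gradient descent. The main result of Liu and Lei [8, Theorem 11] gives the same rate for SGD that repeatedly samples from a fixed training set, at a much lower computational cost.

Their proof controls the iterates in two norms, through an induction that involves three martingale estimates. It also imports a weak-convexity inequality [6], a Rademacher bound for networks near initialization [7], and the optimistic-rate theorem of Srebro, Sridharan and Tewari [13].

We prove the theorem from three elementary lemmas.

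1. **Linearization.** On a Euclidean ball around the initialization, linearizing the network changes its output by at most $6$ on all but rare inputs. This costs only a constant factor in the loss (Lemma 1).
2. **Localization.** SGD stays in that ball for every sequence of sampled indices, so the induction contains no probability (Lemma 2).
3. **Generalization.** For linear predictors of norm at most $B$, the population risk is at most a constant times the empirical risk, plus $\widetilde O(B^2/n)$. We prove this directly by shifting a Gaussian (Lemma 3).

The first two lemmas adapt known arguments. The main new step is the proof of the third. The only probabilistic inequalities we take for granted are those of Markov, Jensen and Hoeffding.

Section 2 credits the ideas we use, and Section 3 fixes notation. Section 4 states the results and checks that they imply the theorem of [8] under its exact hypotheses. Section 5 concludes, and Appendix A contains the complete proofs.

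## 2 Related Work

**Optimization analysis.** The one-step inequality in Lemma 2 is due to Ji and Telgarsky [4, Section 4], who combined it with a martingale bound to analyze one-pass SGD. An induction that keeps the iterates in a Euclidean ball appears in Chen, Cao, Zou and Gu [2]. For linear models, Schliserman and Koren [12, Appendix A] treat SGD with replacement by a deterministic norm bound, one martingale estimate, and the theorem of [13]. We follow the same order of steps. The recent analysis of Kolmogorov–Arnold networks in [15] uses concentration to localize the trajectory, as [8] does, and bounds the population risk in expectation.

Lemma 1 is a version of the Frobenius-ball linearization in Telgarsky's notes [14] and in Ji, Li and Telgarsky [3]. From [3] we also take the idea of converting an additive error in the output into a multiplicative error in the loss, and then proving generalization for the linear model. Their population estimate covers the input sphere, which brings the dimension into the width. We use Markov's inequality to discard a set of inputs of mass $1/n$.

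**Generalization analysis.** Up to logarithmic factors, the statement of Lemma 3 for smooth losses follows from [13], whose proof uses local Rademacher complexities and covering numbers. Our proof uses the PAC-Bayesian change of measure (see Catoni [1]) with Gaussian perturbations, as in the margin bounds of Langford and Shawe-Taylor [5] and McAllester [9]. Those margin bounds concern the classification error. Nakakita [10] applied Gaussian smoothing to the logistic risk and obtained additive bounds of order $n^{-1/2}$. To get a fast rate for an unbounded loss, we cut the loss into bounded layers and let the variance of the perturbation grow with the layer. We have not seen this device elsewhere.

## 3 Problem Setup

The model and algorithm are those of [8]. The sample $S=(\mathbf z_1,\dots,\mathbf z_n)$ consists of independent draws $\mathbf z_i=(\mathbf x_i,y_i)$ from a distribution $\rho$ on $\mathbb R^d\times\{\pm1\}$. For even $m$ and $\mathbf W=(\mathbf w_j)_{j\in[m]}\in\mathbb R^{md}$, put

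$$\Phi(\mathbf W;\mathbf x)=\sum_{j=1}^m a_j\max\{\mathbf w_j^\top\mathbf x,0\},\qquad \nabla\Phi(\mathbf W;\mathbf x)=\big(a_j\mathbb I_{[\mathbf w_j^\top\mathbf x\ge0]}\mathbf x\big)_{j\in[m]},$$

where the $a_j\in\{\pm m^{-1/2}\}$ are fixed. Let $f(\mathbf W;\mathbf z)=\ell(y\Phi(\mathbf W;\mathbf x))$, and let $F(\mathbf W)$ and $F_S(\mathbf W)$ be its means over $\rho$ and over $S$. The norm $\|\cdot\|$ is Euclidean. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides logarithmic factors.

**Definition 1** (Initialization). The vectors $\mathbf w_{1,j}$, $j\le m/2$, are independent $N(0,I_d)$. The other neurons are mirror copies: $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$ and $a_{j+m/2}=-a_j$. Thus $\Phi(\mathbf W_1;\cdot)=0$.

**Definition 2** (SGD). With $i_1,\dots,i_T$ uniform on $[n]$, set $\mathbf W_{t+1}=\mathbf W_t-\eta\nabla f(\mathbf W_t;\mathbf z_{i_t})$. The variables $\mathbf W_1,S,i_1,\dots,i_T$ are independent.

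**Assumption 1.** The loss $\ell$ is convex and differentiable, $\ell(0)\le1$, and $0\le-\ell'\le\min\{1,\ell\}$.

The logistic loss $\ell(s)=\log(1+e^{-s})$ satisfies this assumption. So does every nonincreasing loss allowed in [8], after division by a constant that can be absorbed into $\eta$.

**Assumption 2.** All inputs are unit vectors.

The definitions and the Cauchy–Schwarz inequality give

$$\|\nabla\Phi(\mathbf W;\mathbf x)\|\le1,\qquad \Phi(\mathbf W;\mathbf x)=\langle\nabla\Phi(\mathbf W;\mathbf x),\mathbf W\rangle,\qquad|\Phi(\mathbf W;\mathbf x)|\le\|\mathbf W-\mathbf W_1\|.\tag{3.1}$$

Since $\ell(s)$ is nonincreasing and $e^s\ell(s)$ is nondecreasing,

$$\ell(s)\le e^{|s-s'|}\,\ell(s')\qquad\text{for all }s,s'\in\mathbb R.\tag{3.2}$$

Finally, define the NTK feature and the linearized loss by

$$\boldsymbol\psi(\mathbf z)=y\nabla\Phi(\mathbf W_1;\mathbf x),\qquad \bar f(\mathbf W;\mathbf z)=\ell(\langle\boldsymbol\psi(\mathbf z),\mathbf W\rangle)=\ell(\langle\boldsymbol\psi(\mathbf z),\mathbf W-\mathbf W_1\rangle).$$

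The last equality holds because $\Phi(\mathbf W_1;\cdot)=0$. We write $\bar F$ and $\bar F_S$ for the population and empirical means of $\bar f$.

## 4 Main Results

Fix a number $\alpha\ge1$ and let

$$\mathcal W=\{\mathbf W:\|\mathbf W-\mathbf W_1\|\le3\alpha\}.$$

By (3.1) and $\ell(s)\le1+|s|$, we have $0\le f\le4\alpha$ on $\mathcal W$. The proof bounds $F$ by $\bar F$, then $\bar F$ by $\bar F_S$, then $\bar F_S$ by $F_S$, and finally $F_S$ by the losses that SGD observes. Each comparison may lose a constant factor.

### 4.1 Optimization Analysis

**Definition 3** (Good inputs). Let $r=1/(4\alpha^2)$. An input $\mathbf x$ is *good* if $|\mathbf w_{1,j}^\top\mathbf x|\le r$ for at most $2rm$ indices $j$. Otherwise it is *bad*.

**Lemma 1** (Linearization). *Let Assumptions 1 and 2 hold, and let $m\ge288\alpha^8$. Each fixed input is bad with probability at most $\exp(-m/(16\alpha^4))$. If $\mathbf x$ is good, then for all $\mathbf W\in\mathcal W$ and $\mathbf V\in\mathbb R^{md}$,*

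$$\big|\langle\nabla\Phi(\mathbf W;\mathbf x)-\nabla\Phi(\mathbf W_1;\mathbf x),\mathbf V\rangle\big|\le3+\|\mathbf V-\mathbf W_1\|/\alpha,\tag{4.1}$$

*and for $\mathbf z=(\mathbf x,y)$,*

$$e^{-6}\bar f(\mathbf W;\mathbf z)\le f(\mathbf W;\mathbf z)\le e^6\bar f(\mathbf W;\mathbf z).\tag{4.2}$$

**Lemma 2** (Deterministic localization). *In the setting of Lemma 1, let $\eta\le1$, let all training inputs be good, and let $i_1,\dots,i_T\in[n]$ be arbitrary. Suppose that some $\mathbf W^*$ satisfies*

$$\|\mathbf W^*-\mathbf W_1\|\le\alpha,\qquad\eta\sum_{t=1}^T\bar f(\mathbf W^*;\mathbf z_{i_t})\le\frac{\alpha^2}{40}.\tag{4.3}$$

*Then $\mathbf W_1,\dots,\mathbf W_{T+1}\in\mathcal W$ and $\eta\sum_{t=1}^Tf(\mathbf W_t;\mathbf z_{i_t})\le4\alpha^2$.*

**Remark 1.** The induction in [8] tracks $\sum_tF_S(\mathbf W_t)$, so it must control the sampling noise at every step. Lemma 2 tracks the observed losses. We pass to $F_S$ once, after the induction is over.

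### 4.2 Generalization Analysis

**Lemma 3** (Fast rate for linear predictors). *Let Assumption 1 hold, and let $\boldsymbol\psi,\boldsymbol\psi_1,\dots,\boldsymbol\psi_n$ be i.i.d. in the unit ball of $\mathbb R^p$. Put*

$$R(\mathbf u)=\mathbb E\,\ell(\langle\boldsymbol\psi,\mathbf u\rangle),\qquad R_n(\mathbf u)=\frac1n\sum_{i=1}^n\ell(\langle\boldsymbol\psi_i,\mathbf u\rangle).$$

*Let $B\ge1$, $K=\lceil2B\rceil$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathbf u$ with $\|\mathbf u\|\le B$ satisfies*

$$R(\mathbf u)\le36R_n(\mathbf u)+\frac{11\Delta}{n},\qquad\text{where }\Delta=B^2\log(eK)+K\log(K/\delta).$$

**Remark 2.** Here the loss has range of order $B$. Rescaling it to $[0,1]$ and using one Gaussian perturbation would give $B^3/n$, which loses a factor $1/\gamma$ in the application. We instead compare $\ell(s)$ with the sum of the layers $-\ell'(s+k)\in[0,1]$, $k\in[K]$. Layer $k$ tolerates noise of variance $k/2$, so it costs only $B^2/k$.

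**Theorem 4** (Risk bound for SGD). *Let Assumptions 1 and 2 hold. Let $\alpha\ge1$, $0<\eta\le1$, $\delta\in(0,1)$ and*

$$m\ge\max\{288\alpha^8,\ 16\alpha^4\log(4n/\delta)\}.\tag{4.4}$$

*With probability at least $1-\delta$, if some $\mathbf W^*$ satisfies (4.3), then*

$$\frac1T\sum_{t=1}^TF(\mathbf W_t)\lesssim\frac{\alpha^2}{\eta T}+\frac{\alpha^2\log(2\alpha)}n+\frac{\alpha\log(4/\delta)}{\min\{n,T\}}.\tag{4.5}$$

The next corollary expresses (4.3) through the empirical risk. It is not needed for the main theorem.

**Corollary 5.** *In the setting of Theorem 4, let $\mathbf W^*$ depend only on $(\mathbf W_1,S)$. With probability at least $1-2\delta$, the bound (4.5) holds whenever*

$$\|\mathbf W^*-\mathbf W_1\|\le\alpha,\qquad\eta TF_S(\mathbf W^*)+\eta\alpha\log(1/\delta)\le\frac{\alpha^2}{80e^4}.$$

In the realizable setting of [8, Theorem 7 and Corollary 8], one has $F_S(\mathbf W^*)\le1/T$, $\|\mathbf W^*-\mathbf W_1\|\le g(1/T)$, $\eta\log(1/\delta)=O(1)$ and $\eta T\asymp n$. Corollary 5 then applies with $\alpha=\max\{g(1/T),C\}$ for a large constant $C$, and gives the corresponding rate $\widetilde O(\alpha^2/n)$.

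### 4.3 NTK separability

**Assumption 3** (NTK margin; cf. [11]). There are $\gamma>0$ and a unit vector $\mathbf v_*$ such that $\langle\boldsymbol\psi(\mathbf z),\mathbf v_*\rangle\ge\gamma$ for $\rho$-almost every $\mathbf z$.

For fixed $\gamma$, this is a property of $\mathbf W_1$, and $\mathbf v_*$ may depend on $\mathbf W_1$. The probability statement below means that the event on which the assumption holds and the conclusion fails has probability at most $\delta$.

**Theorem 6** (Main theorem). *Let $\ell$ be the logistic loss, and let Assumptions 2 and 3 hold. Let $\delta\in(0,1)$, $0<\eta\le1$, $T\ge\max\{2,40\eta\}$ and $\eta T\gtrsim n$. Set $\alpha=2\log(T)/\gamma$ and assume (4.4). Then, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^TF(\mathbf W_t)\lesssim\frac{\alpha^2\log(2\alpha)+\alpha\log(4/\delta)}n=\widetilde O\Big(\frac1{n\gamma^2}\Big).$$

**Remark 3** (Theorem 6 implies Theorem 11 of [8]). That theorem uses the same $\alpha$ and assumes $\eta T\asymp n$. We check the remaining points.

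- *Loss.* It concerns the logistic loss, through [8, Lemma 9]. Some such decay is necessary, since the general loss assumption of [8] admits $\ell\equiv1$. For any other loss satisfying our Assumption 1, the proof below gives (4.5) for each $\alpha\ge1$ satisfying (4.4) and $\eta T\ell(\alpha\gamma)\le\alpha^2/40$.
- *Step size.* It takes $\epsilon=1/T\in(0,1)$, so $T\ge2$. It assumes $\eta\le1/(256L\log(2T/\delta))$, where $L\ge1/4$ is a smoothness constant of the logistic loss. Hence $\eta\le1/64$ and $40\eta\le T$.
- *Width.* It assumes $m\ge\max\{128\bar C_T^4/\pi,\ 32\bar C_T^2\log(n/\delta)\}$, where $\bar C_T\ge2\alpha^2$. Hence $m\ge651\alpha^8$ and $m\ge128\alpha^4\log(n/\delta)$. Then $16\alpha^4\log(4n/\delta)\le m/8+23\alpha^8\le m$, so (4.4) holds.
- *Logarithms.* The bound proved in [8] contains terms of order $\alpha^2\log^3(n)\log(m)/n$ and $\alpha^2\log(2/\delta)/n$. Since $2\alpha\le m$, our $\widetilde O$ hides no larger factor.

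The other hypotheses of that theorem are not needed. Table 1 compares the two results.

| | Liu and Lei [8] | Theorem 6 |
|---|---|---|
| Separator | unit norm and small $(2,\infty)$-norm | unit norm |
| Step size | $O(1/\log(T/\delta))$ | up to $1$ |
| Gradient evaluations | order $n\log(n/\delta)$ | order $n$ |
| Norms tracked | Euclidean and $(2,\infty)$ | Euclidean |
| Martingale estimates | three, used in the induction | one, after the induction |
| Generalization | the theorems of [7] and [13] | Lemma 3, proved below |

Table 1: Hypotheses and tools for the high-probability rate $\widetilde O(1/(n\gamma^2))$.

## 5 Conclusion

When the target risk is of order $1/n$, constant factors in the loss are harmless. This is why a coarse linearization, a deterministic bound on the trajectory and Gaussian smoothing suffice for the theorem of Liu and Lei. We have not optimized the constants. The argument stays in the near-initialization regime and keeps the $\gamma^{-8}$ dependence of the width.

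## A Proofs

### A.1 Proofs on Optimization

*Proof of Lemma 1.* The variables $\mathbf w_{1,j}^\top\mathbf x$, $j\le m/2$, are independent standard Gaussians, and the other half repeats them. Each lies in $[-r,r]$ with probability at most $r$. By Hoeffding's inequality, the fraction that do so exceeds $2r$ with probability at most

$$\exp\big(-2(m/2)r^2\big)=\exp\big(-m/(16\alpha^4)\big).$$

Now let $\mathbf x$ be good and $\mathbf W\in\mathcal W$. Let $J$ be the set of $j$ with $\mathbb I_{[\mathbf w_j^\top\mathbf x\ge0]}\ne\mathbb I_{[\mathbf w_{1,j}^\top\mathbf x\ge0]}$. For $j\in J$ we have $|\mathbf w_{1,j}^\top\mathbf x|\le\|\mathbf w_j-\mathbf w_{1,j}\|$, so

$$\sum_{j\in J}(\mathbf w_{1,j}^\top\mathbf x)^2\le9\alpha^2.$$

Splitting $J$ according to whether $|\mathbf w_{1,j}^\top\mathbf x|\le r$ gives

$$|J|\le2rm+\frac{9\alpha^2}{r^2}=\frac m{2\alpha^2}+144\alpha^6\le\frac m{\alpha^2}.$$

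By the Cauchy–Schwarz and triangle inequalities, the left side of (4.1) is at most

$$\frac1{\sqrt m}\sum_{j\in J}|\mathbf v_j^\top\mathbf x|\le\frac1\alpha\Big(\sum_{j\in J}(\mathbf v_j^\top\mathbf x)^2\Big)^{1/2}\le\frac{3\alpha+\|\mathbf V-\mathbf W_1\|}\alpha.$$

Taking $\mathbf V=\mathbf W$ and using (3.1) and (3.2) gives (4.2). ∎

*Proof of Lemma 2.* Put $\mathbf h_t=y_{i_t}\nabla\Phi(\mathbf W_t;\mathbf x_{i_t})$, $s_t=\langle\mathbf h_t,\mathbf W_t\rangle$ and $s_t^*=\langle\mathbf h_t,\mathbf W^*\rangle$. Then $f(\mathbf W_t;\mathbf z_{i_t})=\ell(s_t)$ and $\mathbf W_{t+1}=\mathbf W_t-\eta\ell'(s_t)\mathbf h_t$. Convexity and $\eta(\ell')^2\le\ell$ give

$$\begin{aligned}\|\mathbf W_{t+1}-\mathbf W^*\|^2-\|\mathbf W_t-\mathbf W^*\|^2&\le2\eta\ell'(s_t)(s_t^*-s_t)+\eta^2\ell'(s_t)^2\\&\le2\eta\ell(s_t^*)-\eta\ell(s_t).\end{aligned}$$

Suppose that $\mathbf W_1,\dots,\mathbf W_t\in\mathcal W$, which is true for $t=1$. By (4.1) with $\mathbf V=\mathbf W^*$ and by (3.2), we have $\ell(s_k^*)\le e^4\bar f(\mathbf W^*;\mathbf z_{i_k})$ for $k\le t$. Summing and using (4.3), we get

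$$\|\mathbf W_{t+1}-\mathbf W^*\|^2+\eta\sum_{k=1}^t\ell(s_k)\le\alpha^2+\frac{2e^4}{40}\alpha^2\le4\alpha^2.$$

Hence $\|\mathbf W_{t+1}-\mathbf W_1\|\le2\alpha+\alpha$, and the induction continues. The case $t=T$ gives the bound on the losses. ∎

### A.2 Proofs on Generalization

We use one exponential inequality twice. Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration, and let $\mu_t$ be the mean of $X_t$ given the past. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-\mu_t/2}$. Successive conditioning gives

$$\mathbb E\exp\Big(\sum_{t=1}^N\big(\tfrac12\mu_t-X_t\big)\Big)\le1.\tag{A.1}$$

*Proof of Lemma 3.* Let $q=-\ell'$, a nonincreasing function with values in $[0,1]$. Let $\boldsymbol\xi\sim N(0,I_p)$ be independent of everything else. For $k\in[K]$, put $\tau_k=\sqrt{k/2}$ and

$$D_k(\boldsymbol\theta)=\frac n2\,\mathbb E_{\boldsymbol\psi}\,q(k+\langle\boldsymbol\psi,\boldsymbol\theta\rangle)-\sum_{i=1}^nq(k+\langle\boldsymbol\psi_i,\boldsymbol\theta\rangle).$$

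**Step 1: Shift the Gaussian.** By (A.1), $\mathbb Ee^{D_k(\boldsymbol\theta)}\le1$ for each fixed $\boldsymbol\theta$. Average this over $\boldsymbol\theta=\tau_k\boldsymbol\xi$, then apply Markov's inequality and a union bound. With probability at least $1-\delta$ over the sample,

$$\mathbb E_{\boldsymbol\xi}\,e^{D_k(\tau_k\boldsymbol\xi)}\le K/\delta\qquad\text{for all }k\in[K].$$

Fix such a sample and any $\mathbf u$ with $\|\mathbf u\|\le B$. The substitution $\boldsymbol\xi\mapsto\boldsymbol\xi+\mathbf u/\tau_k$ in the Gaussian integral, followed by Jensen's inequality, gives

$$\begin{aligned}\frac K\delta&\ge\mathbb E_{\boldsymbol\xi}\exp\Big(D_k(\mathbf u+\tau_k\boldsymbol\xi)-\frac{\langle\mathbf u,\boldsymbol\xi\rangle}{\tau_k}-\frac{\|\mathbf u\|^2}k\Big)\\&\ge\exp\Big(\mathbb E_{\boldsymbol\xi}D_k(\mathbf u+\tau_k\boldsymbol\xi)-\frac{B^2}k\Big).\end{aligned}$$

Take logarithms and sum over $k$, using $\sum_{k\le K}1/k\le\log(eK)$. This yields

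$$\frac12\,\mathbb EH(\boldsymbol\psi)\le\frac1n\sum_{i=1}^nH(\boldsymbol\psi_i)+\frac\Delta n,\qquad H(\boldsymbol\psi):=\sum_{k=1}^K\mathbb E_{\boldsymbol\xi}\,q(k+\langle\boldsymbol\psi,\mathbf u+\tau_k\boldsymbol\xi\rangle).\tag{A.2}$$

**Step 2: Compare $H$ with the loss.** Fix $\boldsymbol\psi$. Write $s=\langle\boldsymbol\psi,\mathbf u\rangle\in[-B,B]$ and $\zeta=\langle\boldsymbol\psi,\boldsymbol\xi\rangle$, a centered Gaussian of variance at most $1$. Since $q$ is nonincreasing, we can compare its sums with the integrals $\int_b^cq=\ell(b)-\ell(c)$.

For a lower bound, use $\mathbb P(\zeta\le0)\ge1/2$, then (3.2) and $s+K+1\ge B$:

$$H(\boldsymbol\psi)\ge\frac12\sum_{k=1}^Kq(s+k)\ge\frac{\ell(s+1)-\ell(s+K+1)}2\ge\frac{\ell(s)}{2e}-\frac{\ell(B)}2.$$

For an upper bound, use $\tau_k|\zeta|\le k/2+\zeta^2/4$, then (3.2) and $\mathbb Ee^{\zeta^2/4}\le\sqrt2$:

$$H(\boldsymbol\psi)\le\mathbb E\sum_{k\ge1}q\Big(s-\frac{\zeta^2}4+\frac k2\Big)\le2\,\mathbb E\,\ell\Big(s-\frac{\zeta^2}4\Big)\le2\ell(s)\,\mathbb Ee^{\zeta^2/4}\le3\ell(s).$$

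Substituting both bounds into (A.2) gives

$$\frac{R(\mathbf u)}{4e}\le\frac{\ell(B)}4+3R_n(\mathbf u)+\frac\Delta n.$$

Finally, $\ell(B)\le R_n(\mathbf u)$ because every $\langle\boldsymbol\psi_i,\mathbf u\rangle\le B$. The claim follows from $13e<36$ and $4e<11$. ∎

*Proof of Theorem 4.* By Lemma 1 and (4.4), each fixed input is bad with probability at most $\delta/(4n)$. Each of the following four statements fails with probability at most $\delta/4$.

(i) All training inputs are good. This follows from a union bound.

(ii) The bad inputs have $\rho$-mass at most $1/n$. This follows from Markov's inequality, since their expected mass is at most $\delta/(4n)$.

(iii) Every $\mathbf W\in\mathcal W$ satisfies

$$\bar F(\mathbf W)\lesssim\bar F_S(\mathbf W)+\varepsilon,\qquad\varepsilon:=\frac{\alpha^2\log(2\alpha)+\alpha\log(4/\delta)}n.$$

This is Lemma 3, applied conditionally on $\mathbf W_1$ with $\boldsymbol\psi_i=\boldsymbol\psi(\mathbf z_i)$, $\mathbf u=\mathbf W-\mathbf W_1$ and $B=3\alpha$.

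(iv) The iterates satisfy

$$\sum_{t=1}^T\mathbb I_{[\mathbf W_t\in\mathcal W]}F_S(\mathbf W_t)\le2\sum_{t=1}^Tf(\mathbf W_t;\mathbf z_{i_t})+8\alpha\log(4/\delta).$$

This follows from Markov's inequality and (A.1) with $X_t=\mathbb I_{[\mathbf W_t\in\mathcal W]}f(\mathbf W_t;\mathbf z_{i_t})/(4\alpha)\in[0,1]$. Indeed, given $\mathbf W_1,S,i_1,\dots,i_{t-1}$, the mean of $X_t$ is $\mathbb I_{[\mathbf W_t\in\mathcal W]}F_S(\mathbf W_t)/(4\alpha)$.

Suppose that all four statements and (4.3) hold. By (i) and Lemma 2, every iterate lies in $\mathcal W$, and (iv) gives

$$\frac1T\sum_{t=1}^TF_S(\mathbf W_t)\le\frac{8\alpha^2}{\eta T}+\frac{8\alpha\log(4/\delta)}T.$$

For $\mathbf W\in\mathcal W$, use (4.2) on good inputs and $f\le4\alpha$ on bad ones. Statements (ii), (iii) and (i), in that order, give

$$F(\mathbf W)\le e^6\bar F(\mathbf W)+\frac{4\alpha}n\lesssim\bar F_S(\mathbf W)+\varepsilon\le e^6F_S(\mathbf W)+\varepsilon.$$

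Averaging over $\mathbf W=\mathbf W_1,\dots,\mathbf W_T$ proves (4.5). ∎

*Proof of Corollary 5.* Condition on a pair $(\mathbf W_1,S)$ for which the two hypotheses hold. The variables $X_t=f(\mathbf W^*;\mathbf z_{i_t})/(2\alpha)$ are i.i.d. in $[0,1]$. Since $e^x\le1+2x$ on that interval, $\mathbb E\exp\big(\sum_t(X_t-2\mathbb EX_t)\big)\le1$. Hence, with probability at least $1-\delta$,

$$\eta\sum_{t=1}^Tf(\mathbf W^*;\mathbf z_{i_t})\le2\eta TF_S(\mathbf W^*)+2\eta\alpha\log(1/\delta)\le\frac{\alpha^2}{40e^4}.$$

On event (i) of the preceding proof, (4.1) with $\mathbf W=\mathbf V=\mathbf W^*$ gives $\bar f(\mathbf W^*;\mathbf z_i)\le e^4f(\mathbf W^*;\mathbf z_i)$ for all $i$. Thus (4.3) holds, and (i)–(iv) yield (4.5). ∎

### A.3 Proof on NTK Separability

*Proof of Theorem 6.* Since $\|\boldsymbol\psi(\mathbf z)\|\le1$, we have $\gamma\le1$, so $\alpha\ge2\log2>1$. Take $\mathbf W^*=\mathbf W_1+\alpha\mathbf v_*$. Almost surely, every training example satisfies

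$$\bar f(\mathbf W^*;\mathbf z_i)\le\ell(\alpha\gamma)\le e^{-\alpha\gamma}=T^{-2}.$$

For every index sequence, it follows that $\eta\sum_t\bar f(\mathbf W^*;\mathbf z_{i_t})\le\eta/T\le1/40\le\alpha^2/40$. So (4.3) holds and Theorem 4 applies. Since $T\ge\eta T\gtrsim n$, the bound (4.5) is the claimed one. ∎
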